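# The Hardest MDP for Budget Allocation in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-based exploration chooses the visit frequencies of a Markov decision process (MDP) to minimize the asymptotic variance of its value estimates. We ask how large this minimized variance can be, and answer exactly. With rewards in $[0,1]$, discount factor $\gamma$, and an initial state that can be reached within $D$ steps on average, its supremum is $\frac14(\sum_{t\ge1}\gamma^{t-1}\sqrt{t+D})^2$. For fixed $D$ this is asymptotic to $\frac{\pi}{16}(1-\gamma)^{-3}$. We also find the supremum at each prescribed value, and show that the worst case of Q-value-based budget allocation at a state is a classical ranking and selection problem. The same constant gives the minimax error of policy evaluation over all adaptive procedures, uniformly in $\gamma$ and $D$. It is attained by a procedure that never looks at the states and keeps only the last reward of each rollout. Among unbiased reward-based rollout estimators, discarding the earlier rewards is necessary. Finally, restricting the MDP to $m$ states lowers the worst case by a relative amount of order $1/m$ when the horizon is long.

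## 1. Introduction

We consider an agent who has a fixed budget of transitions in an unknown MDP and wants to estimate a discounted value, or to tell which of several actions is best. Zhu et al. (2019) express the asymptotic variances of the plug-in estimates in terms of the long-run frequencies with which state-action pairs are visited. They then optimize over all frequencies that a single trajectory can realize. This gives two versions of Optimal Computing Budget Allocation (OCBA): $\chi^*$-OCBA for estimating the value, and Q-OCBA for ranking actions.

The optimal values of these programs measure the uncertainty that no exploration policy can remove. In this paper, we ask how large they can be and which MDP makes them largest. The question involves a supremum over MDPs of all sizes of the value of a convex program with flow constraints. Nevertheless, it has a closed-form answer. If rewards lie in $[0,1]$ and the agent can return to the initial state within $D$ steps on average, the largest variance left by optimal exploration is

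$$
C=\frac14\Big(\sum_{t\ge1}\gamma^{t-1}\sqrt{t+D}\Big)^2 . \tag{1}
$$

The hardest MDP is a river with two lanes, only one of which pays. At time $t$ the current throws the agent into the other lane with probability about $1/(4(t+D))$.

There are two reasons to want this answer. First, it tells us what budget suffices before anything is known about the model. We show that $C/n$ is, to first order, the minimax mean squared error of policy evaluation with budget $n$. In particular, when restarts are free, accuracy $\varepsilon$ with confidence $1-\delta$ takes

$$
\Big(\frac{\pi}{8}+o(1)\Big)\frac{\log(1/\delta)}{(1-\gamma)^3\varepsilon^2}
$$

transitions as $\gamma\to1$, $(1-\gamma)\varepsilon\to0$ and $\delta\to0$. Second, it tells us what model estimation and optimized allocation gain in the worst case. They gain nothing, not even a constant factor, over a fixed schedule of rollouts from which only the last rewards are kept. On MDPs with $m$ states, the worst-case gain is of relative order $1/m$.

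Our results sharpen the literature on sample complexity. The order $(1-\gamma)^{-3}$ comes from the total variance lemma of Azar et al. (2013); see also Agarwal et al. (2020). Pananjady and Wainwright (2021) and Khamaru et al. (2021) give instance-dependent bounds for policy evaluation. Metelli et al. (2023) give upper and lower bounds for sampling with restarts. These bounds match up to constant or logarithmic factors. To our knowledge, the exact constant for evaluating a policy from a given state was not known. As a by-product, we obtain the best possible form of the total variance lemma for every $\gamma$.

The closest algorithmic work is that of Poiani et al. (2023a). They also take a worst-case view, and optimize the rollout lengths for the estimator that averages all rewards observed at each time step. Their constant is $(1+\gamma)/(4(1-\gamma)^3)$, which exceeds (1) with $D=0$ by a factor tending to $8/\pi\approx2.55$. Poiani et al. (2023b) adapt the lengths to the instance. Random horizons for discounted costs are studied by Fox and Glynn (1989) and Cui et al. (2020). Our estimator belongs to the single-term family of Rhee and Glynn (2015), and its length distribution follows their square-root rule. Its version with geometric lengths is well known, and is usually regarded as wasteful (Metelli et al. 2023). What is new here is the converse: no procedure has a better worst-case constant, even if it sees the states, uses all rewards and samples adaptively.

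Work on optimal allocation in MDPs treats one instance at a time (Jia 2012, Al Marjani et al. 2021, Mukherjee et al. 2022, Hu et al. 2026), whereas we maximize over instances. We borrow two ideas from probability theory. Our hardest MDP is built on a martingale with deterministic absolute value (Gilat 1977, Protter and Sharpe 1979), a discrete form of the parabolic martingale in Émery (1989). Our bound for $m$ states uses the argument of Aldous and Shepp (1987) that a small Markov chain cannot keep time accurately.

Section 2 sets up the problem. Section 3 computes the worst-case variances, and Section 4 gives the minimax procedure. Section 5 treats bounded state spaces. Section 6 compares constants numerically, and Section 7 concludes. The proofs are in the appendices.

### 1.1. Notations

We write $H=1/(1-\gamma)$, $c_t=t+D$ and $a\wedge b=\min(a,b)$. The letter $\pi$ always denotes the number. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. Constants hidden in $O(\cdot)$ are universal.

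## 2. Problem Setup

An MDP $\mathcal M$ has finitely many states and actions, an initial state $o$, and a discount factor $\gamma\in(0,1)$. Sampling a state-action pair $y=(s,a)$ produces a reward $R\in[0,1]$ and a next state $s'\sim P(\cdot|y)$, which may be dependent. We fix a deterministic target policy $a^\circ$ with value function $V$ and Q-values $Q$, and put $\chi=V(o)$.

A *rollout* starts at $y_1=(o,j)$ and then follows $a^\circ$. Its $t$-th step samples $y_t=(s_t,a_t)$ and produces $(R_t,s_{t+1})$. Define

$$
x_j(y)=\sum_{t\ge1}\gamma^{t-1}\mathbb P(y_t=y),\qquad \sigma^2(y)=\operatorname{Var}\big(R+\gamma V(s')\mid y\big).
$$

Unless stated otherwise, $j=a^\circ(o)$ and we write $x=x_j$. Suppose that each pair $y$ receives a fraction $w(y)$ of the budget. The asymptotic variances of the plug-in estimates of $\chi$ and of $Q(o,i)-Q(o,j)$ are

$$
\sigma_\chi^2(w)=\sum_y\frac{x(y)^2\sigma^2(y)}{w(y)},\qquad
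\sigma^2_{\Delta Q}(w;i,j)=\sum_y\frac{(x_i(y)-x_j(y))^2\sigma^2(y)}{w(y)} . \tag{2}
$$

These are the expressions of Zhu et al. (2019, Section 3.1), who take $R$ and $s'$ to be independent. We use (2) as a definition. The frequencies available along a trajectory form the polytope

$$
\mathcal W=\Big\{w\ge0:\ \sum_yw(y)=1,\ \ \sum_aw(s,a)=\sum_yw(y)P(s|y)\ \text{ for all }s\Big\}.
$$

The variance left by optimal exploration is $\sigma_*^2(\mathcal M)=\inf_{w\in\mathcal W}\sigma^2_\chi(w)$.

**Assumption 1.** One of the following holds.

1. $D\ge1$, and from every state some policy reaches $o$ in at most $D$ steps in expectation.
2. $D=0$, and any pair can be sampled at will. In this case $\mathcal W$ is replaced by the whole probability simplex.

We write $\mathfrak M(D)$ for the class of MDPs, with their target policies, that satisfy Assumption 1.

The $\chi^*$-OCBA and Q-OCBA programs correspond to the case in which $a^\circ$ is the unique optimal policy. All our upper bounds on (2) therefore apply to them. In our extremal examples, $a^\circ$ is optimal when $D=0$. When $D\ge1$, the examples contain an action that returns to $o$. The policy $a^\circ$ is then optimal if this action is available only during exploration or carries a large penalty. Neither convention affects (2).

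## 3. Worst-Case Variance under Optimal Exploration

We first treat value estimation, then describe the extremal MDP, and finally turn to ranking actions.

### 3.1. Estimating the Value

For $p\in\mathbb R$ and $v\in(0,1)$, let

$$
B(p)=\sum_{t\ge1}\gamma^{t-1}\sqrt{c_t+p^2},\qquad
C(v)=\frac14\Big(\min_{p\in\mathbb R}\big\{B(p)-p(2v-1)H\big\}\Big)^2 .
$$

Then $C(v)\le C(1/2)=C$, where $C$ is defined in (1).

**Theorem 1.** *For every $\gamma\in(0,1)$, $D\in\{0\}\cup[1,\infty)$ and $v\in(0,1)$,*

$$
\sup\big\{\sigma_*^2(\mathcal M):\ \mathcal M\in\mathfrak M(D),\ \chi=vH\big\}=C(v).
$$

*Without the constraint on $\chi$, the supremum is $C$. Moreover,*

$$
\tfrac18H^2(H+D)\le C\le\tfrac14H^2(H+D), \tag{3}
$$

*and if $\gamma\to1$ with $D/H\to d\in[0,\infty)$, then*

$$
\frac{C}{H^3}\to\frac14\Big(\int_0^\infty e^{-u}\sqrt{u+d}\,du\Big)^2 .
$$

*The limit is $\pi/16$ when $d=0$.*

Thus, when $D\ll H$, having to follow a single trajectory costs nothing in the worst case, to first order. When $D\gg H$, the worst-case variance is about $H^2D/4$.

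For $D=0$, the Cauchy–Schwarz inequality gives $\sigma_*=\sum_yx(y)\sigma(y)$. This is the quantity bounded by the total variance lemma.

**Corollary 1.** *Let $P$ be a finite stochastic matrix, let $r$ have entries in $[0,1]$, and let $V=(I-\gamma P)^{-1}r$. With squares and square roots taken entrywise,*

$$
\Big\|(I-\gamma P)^{-1}\sqrt{PV^2-(PV)^2}\Big\|_\infty\le\frac12\sum_{t\ge1}\gamma^{t-1}\sqrt t .
$$

*The bound cannot be lowered for any $\gamma$. In addition, the supremum of $\sigma_*^2$ over the members of $\mathfrak M(D)$ with deterministic rewards is $\gamma^2C$.*

The bound is asymptotic to $\frac{\sqrt\pi}{4}H^{3/2}$, whereas the usual one is $\sqrt2\,H^{3/2}$ (Agarwal et al. 2020). The last statement shows that if $R$ and $s'$ must be independent, the worst case lies between $\gamma^2C$ and $C$.

### 3.2. The Two-Lane River

Fix $p\in\mathbb R$ and levels $0=\ell_0<\dots<\ell_{K-1}$ with gaps $b_k=\ell_{k+1}-\ell_k\ge1$. The states are $o$ and $(k,\pm)$ for $0\le k<K$. Attach to them the labels

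$$
f(o)=p,\qquad f(k,\pm)=\pm\sqrt{p^2+D+1+\ell_k}.
$$

The target policy always *swims*, with the following effect.

- From $o$, the agent enters level $0$.
- From level $k<K-1$, it enters level $k+1$ with probability $1/b_k$, and otherwise stays where it is. The states of the last level are absorbing.
- On entering level $k$ from a state $s$, it lands in lane $+$ with probability $\frac12(1+f(s)/f(k,+))$.
- The reward is $1$ if the next state is in lane $+$, and $0$ otherwise.

If $D\ge1$, every state other than $o$ also has a *return* action. It pays nothing, moves to $o$ with probability $1/D$, and otherwise stays. This MDP belongs to $\mathfrak M(D)$.

Along a rollout, $f(s_t)$ is a martingale. The conditional variance $\tau^2(s)$ of its increment is $D+1$ at $o$, zero at the last level, and $1$ elsewhere. So $\tau^2(s)$ is at most the cost of swimming at $s$, if we charge the return trip to the first step.

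**Lemma 1.** *In a two-lane river, let*

$$
\Gamma=\frac12\Big(\sum_{t\ge1}\gamma^{t-1}\mathbb E|f(s_{t+1})|-p(2\chi-H)\Big).
$$

*Then $\sigma^2_\chi(w)\ge\Gamma^2/\sum_sw(s,\mathrm{swim})\tau^2(s)$ for every $w\ge0$. In particular, $\sigma_*^2\ge\Gamma^2$.*

To see why this MDP is the hardest, take $p=0$. Then $\mathbb Ef(s_{t+1})^2\le c_t$, so $\mathbb E|f(s_{t+1})|\le\sqrt{c_t}$. Equality requires the absolute value of the martingale to be deterministic. This is what happens when all gaps equal $1$, until the last level is reached. We call the river with unit gaps and $K=L$ levels the *unit river of length $L$*. For $p=0$, its transition probabilities do not depend on $\gamma$.

### 3.3. Ranking Actions

Suppose that $o$ has actions $1,\dots,k$ and that $a^\circ(o)=1$. For the comparisons at $o$, the Q-OCBA criterion is

$$
h_*(\mathcal M)=\sup_{w\in\mathcal W}\ \min_{j\ne1}\frac{(Q(o,1)-Q(o,j))^2}{\sigma^2_{\Delta Q}(w;1,j)} .
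$$

**Theorem 2.** *Let $v_1,\dots,v_k\in(0,1)$ with $v_1>v_j$ for $j\ne1$. The infimum of $h_*(\mathcal M)$ over all $\mathcal M\in\mathfrak M(D)$ with $Q(o,j)=v_jH$ for every $j$ equals*

$$
\max_{\beta\ge0,\ \sum_j\beta_j=1}\ \min_{j\ne1}\frac{H^2(v_1-v_j)^2}{C(v_1)/\beta_1+C(v_j)/\beta_j}. \tag{4}
$$

Expression (4) is the classical allocation problem for independent Gaussian alternatives with means $v_jH$ and variances $C(v_j)$ (Glynn and Juneja 2004, Chen and Lee 2011). In the worst case, one transition of the MDP is therefore worth exactly one observation of such an alternative.

## 4. A Minimax Exploration Policy

The variances in Section 3 are asymptotic, and the best allocation depends on the unknown model. We now show that $C$ also governs finite budgets, and that attaining it needs no knowledge of the model.

In this section a *procedure* runs rollouts of the target policy, and a rollout of length $t$ costs $c_t=t+D$. The procedure observes all states and rewards. It may randomize, and it may decide adaptively when to end each rollout. If $D=0$, it may also sample any pair at unit cost. Its total cost must never exceed $n$.

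Draw a length $T$ with $\mathbb P(T=t)=q_t$, run one rollout of that length, and report $Y$, where

$$
q_t=\frac{\gamma^{t-1}}{A\sqrt{c_t}},\qquad A=\sum_{t\ge1}\frac{\gamma^{t-1}}{\sqrt{c_t}},\qquad
Y=\frac H2+A\sqrt{c_T}\Big(R_T-\frac12\Big). \tag{5}
$$

Then $Y$ is unbiased, and $\mathbb E[c_T]\operatorname{Var}(Y)\le(A\,\mathbb E[c_T])^2/4=C$. To respect a hard budget, we truncate and stratify the lengths.

**Algorithm 1 (last-reward sampling).** The inputs are the budget $n$ and an integer $L\ge1$ with $2c_L<n$.

1. Put $A_L=\sum_{t\le L}\gamma^{t-1}/\sqrt{c_t}$. Let $F$ be the distribution function of the law $\gamma^{t-1}/(A_L\sqrt{c_t})$ on $\{1,\dots,L\}$. Let $\bar c$ be the mean of $c_t$ under this law, and put $M=\lfloor(n-c_L)/\bar c\rfloor$.
2. For $i=1,\dots,M$, draw $U_i$ uniformly from $((i-1)/M,i/M]$, independently. Run a rollout of length $T_i=F^{-1}(U_i)$ and keep its last reward $R^{(i)}$.
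3. Output $\hat\chi=\frac H2+\frac{A_L}{M}\sum_i\sqrt{c_{T_i}}\,(R^{(i)}-\frac12)$.

Let $\mathcal R_n=\inf\sup_{\mathcal M}\mathbb E(\hat\chi-\chi)^2$, where the infimum is over all procedures with budget $n$ and the supremum is over all finite MDPs. Let $n(\varepsilon,\delta)$ be the smallest budget with which some procedure achieves $\mathbb P(|\hat\chi-\chi|\ge\varepsilon)\le\delta$ on every finite MDP.

**Theorem 3.** *The following statements hold uniformly in $\gamma$ and $D$.*

1. *As $N=n/(H+D)\to\infty$,*
$$
\mathcal R_n=\frac Cn\Big(1+O\big((\log N/N)^{1/3}\big)\Big).
$$
2. *As $\varepsilon/H\to0$ and $\delta\to0$,*
$$
n(\varepsilon,\delta)=(2+o(1))\,\frac{C\log(1/\delta)}{\varepsilon^2}.
$$

*Algorithm 1 attains the first with $L=\lceil H\log N\rceil$ and the second with $L=\lceil2H\log(H/\varepsilon)\rceil$.*

The constant is thus accurate as soon as the budget pays for many rollouts of typical length. One might expect that the earlier rewards could be used at no cost to the worst case. For unbiased estimators based on one rollout, this is false.

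**Proposition 1.** *Let $T$ have finite mean and be independent of the rollout. Let $Y$ be any function of $(T,R_1,\dots,R_T)$ such that $\mathbb EY=\chi$ and $\mathbb E[c_T]\operatorname{Var}(Y)\le C$ on every finite MDP. Then $T$ has the law in (5), and $Y$ equals the estimator in (5) whenever the rewards lie in $\{0,1\}$.*

The reason is that, on the unit river, the score of a rollout in the least favorable direction telescopes to $\sqrt{c_T}(2R_T-1)$. Given the last reward, the earlier ones only add noise.

## 5. Bounded State Spaces

The unit river needs a number of states that grows with $H$. One may therefore wonder whether $C$ is relevant to small MDPs. Let $C_m$ be the supremum of $\sigma_*^2$ over the members of $\mathfrak M(D)$ with at most $m$ states.

**Theorem 4.** *There are universal constants $\kappa_0,\kappa_1,\kappa_2>0$ such that, whenever $D\le H$ and $m\le\kappa_0H$,*

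$$
\frac{\kappa_1}{m}\le1-\frac{C_m}{C}\le\frac{\kappa_2}{m}.
$$

Coming within a fraction $\eta$ of the worst case thus takes $\Theta(1/\eta)$ states, however long the horizon. The intuition is that the plug-in estimator pools all visits to a state, whenever they occur. This pooling gains nothing only if the state reveals the elapsed time. A nearly hardest MDP must therefore contain a clock, and a clock with $m$ states has relative variance of order at least $1/m$.

## 6. Numerical Comparison

Table 1 compares three estimators when $D=0$. Its entries are evaluated from formulas, not simulated.

**Table 1.** Worst-case product of variance and budget, without rounding and truncation effects.

| Estimator | Formula | $\gamma=0.95$ | Coefficient of $H^3$ as $\gamma\to1$ |
|---|---|---|---|
| All rewards, best schedule (Poiani et al. 2023a) | $(1+\gamma)H^3/4$ | 3900 | 0.500 |
| Last reward, geometric length | $H^3/4$ | 2000 | 0.250 |
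| Last reward, length as in (5) | $C$ | 1603 | 0.196 |

The first two rows are attained when a single fair coin determines all rewards of a rollout. If $n_t$ rollouts reach step $t$, the first estimator then has variance $\frac14(1+\gamma)H\sum_t\gamma^{2(t-1)}/n_t$. The minimum subject to $\sum_tn_t=n$ is $(1+\gamma)H^3/(4n)$. The second estimator is $HR_T$, with variance $H^2/4$ and mean cost $H$.

The effect does not depend on discounting. The bounds (6), (7) and (9) in Appendix B use the weights $\gamma^{t-1}$ only as nonnegative coefficients. For an undiscounted sum of $L$ rewards with free restarts, they give the constant $\frac14(\sum_{t\le L}\sqrt t)^2\sim L^3/9$. Averaging complete episodes gives $L^3/4$.

## 7. Concluding Remarks

We have computed the worst case of the variance-minimizing exploration program, identified the MDPs that approach it, and shown that its value is the minimax constant of policy evaluation.

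Several limitations suggest further work. First, these are worst-case statements. On a particular MDP, such as one that mixes quickly, model-based allocation can be far better than Algorithm 1. Exact constants under a mixing constraint remain open.

Second, Theorem 3 concerns a given policy. Estimating the optimal value uniformly over MDPs also requires finding that policy. Similarly, Theorem 2 is exact for the comparisons at one state, and we have not determined the joint worst case over all states.

Lastly, the second part of Theorem 3 lets $\varepsilon/H$ tend to zero. We do not know the best error exponent at a fixed accuracy.

## Appendix A. Proofs of the Results in Section 3

### A.1. An auxiliary lemma

Consider rollouts with any fixed first action $j$, and write $x=x_j$. Let $T$ be independent of the rollout, with finite mean and $q_t=\mathbb P(T=t)>0$ for all $t\ge1$. Put $\bar q_t=\mathbb P(T\ge t)$ and $\nu(y)=\sum_t\bar q_t\,\mathbb P(y_t=y)$. Define

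$$
Y=\frac H2+\frac{\gamma^{T-1}}{q_T}\Big(R_T-\frac12\Big),\qquad
J=\sum_y\frac{x(y)^2\sigma^2(y)}{\nu(y)},\qquad
J'=\sum_{t\ge1}\frac{\gamma^{2(t-1)}}{\bar q_t}\mathbb E\sigma^2(y_t).
$$

Note that $\mathbb EY=Q(o,j)$.

**Lemma 2.** *We have $J\le J'\le\operatorname{Var}(Y)$. Under Assumption 1, some $w\in\mathcal W$ satisfies $\sum_yx(y)^2\sigma^2(y)/w(y)\le\mathbb E[c_T]\,J$.*

*Proof.* By Cauchy–Schwarz, $x(y)^2\le\nu(y)\sum_t\gamma^{2(t-1)}\mathbb P(y_t=y)/\bar q_t$. Hence $J\le J'$.

The variables $\zeta_t=R_t+\gamma V(s_{t+1})-Q(y_t)$ are martingale differences with conditional variances $\sigma^2(y_t)$. Let $U_k=\sum_{t\le T\wedge k}\gamma^{t-1}\zeta_t/\bar q_t$, and let $J'_k$ be the $k$-th partial sum of $J'$. Then $\mathbb EU_k=0$ and $\mathbb EU_k^2=J'_k$. Averaging over $T$ and using the Markov property,

$$
\operatorname{Cov}(Y,U_k)=\sum_{t\le k}\frac{\gamma^{t-1}}{\bar q_t}\,\mathbb E\Big[\zeta_t\sum_{u\ge t}\gamma^{u-1}R_u\Big]
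=\sum_{t\le k}\frac{\gamma^{2(t-1)}}{\bar q_t}\,\mathbb E\zeta_t^2=J'_k .
$$

Cauchy–Schwarz gives $J'_k\le\operatorname{Var}(Y)$, and we let $k\to\infty$.

For the last claim with $D\ge1$, run a rollout of length $T$ and then return to $o$ as in Assumption 1. This cycle starts and ends at $o$, so its expected visit counts satisfy the balance equations. The counts dominate $\nu$, and their total is at most $\mathbb E[c_T]$. Normalizing them gives $w\in\mathcal W$ with $w\ge\nu/\mathbb E[c_T]$. For $D=0$, take $w=\nu/\mathbb ET$. ∎

### A.2. Proof of Lemma 1

Let $\Delta_t=f(s_{t+1})-f(s_t)$. Since $2R_t-1$ is the sign of $f(s_{t+1})$ and $\mathbb Ef(s_{t+1})=p$,

$$
\Gamma=\sum_t\gamma^{t-1}\mathbb E\big[R_t(f(s_{t+1})-p)\big]
=\sum_u\mathbb E\Big[\Delta_u\sum_{t\ge u}\gamma^{t-1}R_t\Big]
=\sum_u\gamma^{u-1}\mathbb E[\Delta_u\zeta_u].
$$

Therefore $|\Gamma|\le\sum_sx(s,\mathrm{swim})\sigma(s,\mathrm{swim})\tau(s)$, and Cauchy–Schwarz gives the first claim.

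If $D\ge1$ and $w\in\mathcal W$, the balance equation at $o$ reads $\sum_{s\ne o}w(s,\mathrm{return})=D\,w(o,\mathrm{swim})$. Hence

$$
\sum_sw(s,\mathrm{swim})\tau^2(s)\le D\,w(o,\mathrm{swim})+\sum_sw(s,\mathrm{swim})=1 .
$$

The same bound is immediate for $D=0$. ∎

### A.3. Proof of Theorem 1

**Upper bound.** The derivative $B'$ increases continuously from $-H$ to $H$. Let $p$ solve $B'(p)=(2v-1)H$, so that $p$ is the minimizer in $C(v)$. Put $z_t=\sqrt{c_t+p^2}$, $A_p=\sum_t\gamma^{t-1}/z_t$ and $q_t=\gamma^{t-1}/(A_pz_t)$. Then $(2v-1)H=pA_p$ and

$$
2\sqrt{C(v)}=B(p)-p^2A_p=A_p\,\mathbb E[c_T].
$$

Here $|Y-H/2|\le A_pz_T/2$. If $\mathbb EY=vH$, it follows that

$$
\operatorname{Var}(Y)\le\frac{A_p^2}{4}\big(\mathbb E[c_T]+p^2\big)-\Big(\frac{pA_p}{2}\Big)^2=\frac{A_p^2\,\mathbb E[c_T]}{4}.
$$

Lemma 2 now gives $\sigma_*^2\le C(v)$. With $p=0$, the variance bound holds whatever the value of $\chi$, so $\sigma_*^2\le C$ always.

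**Lower bound.** In the unit river of length $L$ we have $|f(s_{t+1})|=\sqrt{c_{t\wedge L}+p^2}$. Consequently $\mathbb E(2R_t-1)=p/\sqrt{c_{t\wedge L}+p^2}$. Put $B_L(p)=\sum_t\gamma^{t-1}\sqrt{c_{t\wedge L}+p^2}$, so that $2\chi-H=B_L'(p)$. Choose $p$ with $B'_L(p)=(2v-1)H$. Then $\chi=vH$ and

$$
2\Gamma=\min_{p'}\{B_L(p')-p'(2v-1)H\}.
$$

For every $p'$,

$$
0\le B(p')-B_L(p')\le\sum_{t>L}\gamma^{t-1}\sqrt{t-L}\le2\gamma^L\sqrt C .
$$

Hence $\sqrt{C(v)}-\gamma^L\sqrt C\le\Gamma\le\sqrt{C(v)}$. Apply Lemma 1 and let $L\to\infty$.

**Size of $C$.** Let $G$ be geometric, with $\mathbb P(G=t)=\gamma^{t-1}/H$. Then $C=\frac14H^2(\mathbb E\sqrt{c_G})^2$, $\mathbb Ec_G=H+D$ and $\mathbb Ec_G^2\le2(H+D)^2$. The inequalities of Hölder and Jensen give

$$
(\mathbb Ec_G)^3/\mathbb Ec_G^2\le(\mathbb E\sqrt{c_G})^2\le\mathbb Ec_G,
$$

which proves (3). As $\gamma\to1$, $G/H$ converges in distribution to a unit exponential variable, and $\sqrt{c_G/H}$ stays bounded in $L^2$. This gives the limit. ∎

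### A.4. Proof of Corollary 1

Suppose that the target policy has transition matrix $P$ and deterministic rewards $r(s)$. Replace the rewards by $R'_t=r(s_{t+1})$. The new value function is $V'=PV$, and $R'+\gamma V'(s')=V(s')$. The new one-step variances are thus $PV^2-(PV)^2$, and the original ones are $\gamma^2$ times these. In a two-lane river the reward of swimming is a function of the next state, so every river arises in this way. Both claims now follow from Theorem 1. For the first, take $D=0$ and let $o$ range over the states. ∎

### A.5. Proof of Theorem 2

Lemma 2 allows any first action. The upper bound in A.3 therefore gives $w_j\in\mathcal W$ with $\sum_yx_j(y)^2\sigma^2(y)/w_j(y)\le C(v_j)$. Let $w=\sum_j\beta_jw_j\in\mathcal W$. Since $x_1,x_j\ge0$, we have $(x_1-x_j)^2\le x_1^2+x_j^2$, and so

$$
\sigma^2_{\Delta Q}(w;1,j)\le C(v_1)/\beta_1+C(v_j)/\beta_j .
$$

Hence $h_*(\mathcal M)$ is at least (4).

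Conversely, fix $\eta\in(0,1)$. Let each action $j$ at $o$ lead into its own unit river, chosen as in A.3 with value $v_jH$ and $\Gamma_j^2\ge(1-\eta)C(v_j)$. The measures $x_j$ have disjoint supports. Given $w\in\mathcal W$, let $\beta_j$ be $(D+1)w(o,j)$ plus the frequency of swimming in river $j$. The balance equation at $o$ gives $\sum_j\beta_j=1$, and this is immediate for $D=0$. By Lemma 1,

$$
\sigma^2_{\Delta Q}(w;1,j)\ge\Gamma_1^2/\beta_1+\Gamma_j^2/\beta_j .
$$

Hence $h_*(\mathcal M)$ is at most (4) divided by $1-\eta$. ∎

## Appendix B. Proofs of the Results in Section 4

### B.1. Proof of Theorem 3

**Upper bounds.** Let $t_i=F^{-1}(i/M)$, so that $T_i\le t_i$. For $i<M$ we have $c_{t_i}\le M\int_{i/M}^{(i+1)/M}c_{F^{-1}(u)}\,du$. Hence $\sum_ic_{t_i}\le M\bar c+c_L\le n$, and Algorithm 1 respects the budget.

The average of the laws of the $T_i$ is $F$. Thus $\mathbb E\hat\chi=\frac H2+\sum_{t\le L}\gamma^{t-1}(\mathbb ER_t-\frac12)$, and

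$$
|\mathbb E\hat\chi-\chi|\le\frac12\sum_{t>L}\gamma^{t-1}=\frac{\gamma^LH}{2}. \tag{6}
$$

The summands of $\hat\chi$ are independent, and the $i$-th is at most $A_L\sqrt{c_{t_i}}/(2M)$ in absolute value. We have $M\ge(n-2c_L)/\bar c$ and $A_L\bar c\le2\sqrt C$. So the squares of these bounds sum to at most

$$
s_n^2=\frac{Cn}{(n-2c_L)^2}. \tag{7}
$$

Therefore $\operatorname{Var}(\hat\chi)\le s_n^2$. By Hoeffding's inequality, $\mathbb P(|\hat\chi-\mathbb E\hat\chi|\ge u)\le2e^{-u^2/(2s_n^2)}$.

For $L=\lceil H\log N\rceil$, we have $c_L/n=O(\log N/N)$, and by (3) the squared bias is at most $2C/(nN)$. This proves the upper bound in part 1.

For $L=\lceil2H\log(H/\varepsilon)\rceil$, the bias is $o(\varepsilon)$. By (3), $c_L/n\to0$ whenever $n\ge C/\varepsilon^2$. This proves the upper bound in part 2.

**A least favorable family.** Take the unit river of length $L$ with $p=0$, and write $\Gamma_L=B_L(0)/2$. By A.3, $\Gamma_L\ge(1-\gamma^L)\sqrt C$. Tilt its swimming transitions to

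$$
P_\theta(s'|s)=P(s'|s)\big(1+\theta(f(s')-f(s))\big),\qquad|\theta|\le\theta_0,
$$

where $\eta=2\theta_0\sqrt{c_L}<1$. These are probability distributions, because $f$ is a martingale with increments at most $2\sqrt{c_L}$ in absolute value. Under $P_\theta$, the mean increment of $f$ at $s$ is $\theta\tau^2(s)$. The level of $s_t$ is deterministic, so $\mathbb E_\theta f(s_{t+1})=\theta c_{t\wedge L}$. Hence $\mathbb E_\theta(2R_t-1)=\theta\sqrt{c_{t\wedge L}}$ and

$$
\chi_\theta=H/2+\theta\,\Gamma_L . \tag{8}
$$

Fix a procedure. Let $S_i$ be the state at which it samples its $i$-th transition, and let $\Delta_i$ be the resulting increment of $f$. There are at most $n$ transitions, and the budget forces $\sum_i\tau^2(S_i)\le n$ on every path. The likelihood ratio of the data with respect to $\theta=0$ is $\prod_i(1+\theta\Delta_i)$.

**Lower bound in part 1.** The score $\sum_i\Delta_i/(1+\theta\Delta_i)$ is a sum of martingale differences under $P_\theta$. Their conditional variances are at most $\tau^2(S_i)/(1-\eta)$. So the Fisher information is at most $n/(1-\eta)$.

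We use the van Trees inequality with the squared-cosine prior (Gill and Levit 1995). It states that if a smooth family has Fisher information at most $I$ on $[-\theta_0,\theta_0]$, then every estimator of $\theta$ has maximal mean squared error at least $1/(I+\pi^2/\theta_0^2)$. By (8),

$$
\mathcal R_n\ge\frac{\Gamma_L^2}{n/(1-\eta)+4\pi^2c_L/\eta^2}. \tag{9}
$$

Taking $L=\lceil H\log N\rceil$ and $\eta=(c_L/n)^{1/3}$ completes part 1.

**Lower bound in part 2.** Take $L=\lceil2H\log(H/\varepsilon)\rceil$ and $\theta_0=\varepsilon/\Gamma_L$. Then $\Gamma_L^2/C\to1$, and $\eta\to0$ by (3). One of the events $\{\hat\chi\le H/2\}$ and $\{\hat\chi\ge H/2\}$ has probability at least $1/2$ under $\theta=0$. Suppose it is the first; the other case is symmetric. By (8), this event is a failure under $\theta_0$.

For $|u|\le\eta$,

$$
\log(1+u)\ge u-\frac{u^2}{2(1-\eta)},\qquad|\log(1+u)|\le\frac{|u|}{1-\eta}.
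$$

Put $z=\theta_0\sqrt n/(1-\eta)$. Under $\theta=0$, the conditional means of the terms $\log(1+\theta_0\Delta_i)$ sum to at least $-z^2/2$. Their conditional variances sum to at most $z^2$. By Chebyshev's inequality, the log-likelihood ratio is at least $-z^2/2-2z$ with probability at least $3/4$. A change of measure gives

$$
\delta\ge\tfrac14\exp(-z^2/2-2z).
$$

Hence $z^2\ge(2-o(1))\log(1/\delta)$, that is, $n\ge(2-o(1))C\log(1/\delta)/\varepsilon^2$. ∎

### B.2. Proof of Proposition 1

Use the family of B.1. The likelihood ratio of one rollout is $\prod_{t\le T\wedge L}(1+\theta\Delta_t)$. This is a polynomial in $\theta$ with bounded coefficients, and its linear coefficient is $f(s_{T+1})$. Unbiasedness and (8) give

$$
\mathbb E_0\big[(Y-H/2)f(s_{T+1})\big]=\Gamma_L .
$$

Also, $\mathbb E_0f(s_{T+1})^2\le\mathbb E[c_T]$. With $\alpha=\sqrt C/\mathbb E[c_T]$, the variance assumption gives

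$$
\mathbb E_0\big(Y-H/2-\alpha f(s_{T+1})\big)^2\le2\alpha(\sqrt C-\Gamma_L)\to0\quad\text{as }L\to\infty .
$$

Fix $t$ with $\mathbb P(T=t)>0$. For $L\ge t$, the contribution of $\{T=t\}$ to the left side does not depend on $L$, so it is zero. Every binary reward sequence of length $t$ has positive probability. Hence $Y=H/2+\alpha\sqrt{c_t}(2R_t-1)$ on all such sequences.

Now fix any $t\ge1$ and compare two deterministic MDPs. One never pays, and the other pays $1$ at step $t$ only. Unbiasedness on both gives $2\alpha\sqrt{c_t}\,\mathbb P(T=t)=\gamma^{t-1}$. Summing the probabilities gives $2\alpha=A$, and (5) follows. ∎

## Appendix C. Proof of the Result in Section 5

### C.1. A small chain is an inaccurate clock

**Lemma 3.** *Let $P$ be a stochastic matrix on at most $m$ states, and let $s$ be reachable from $o$. Let $X\ge1$ have the law $\mathbb P(X=t)\propto\gamma^{t-1}P^{t-1}(o,s)$. Define $\lambda>0$ by $\mathbb Ee^{-\lambda X}=e^{-1}$. If $\lambda\le1/(4m)$, then $\operatorname{Var}(e^{-\lambda X})\ge e^{-2}/(16m)$.*

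*Proof.* We first follow Aldous and Shepp (1987) to show that

$$
\operatorname{Var}(X)\ge(\mathbb EX)^2/m-\mathbb EX . \tag{10}
$$

Let $h(z)=\sum_{k\ge0}\gamma^kP^k(z,s)$. On $\{h>0\}$, consider the chain with transition probabilities $\gamma P(z,z')h(z')/h(z)$, killed at $s$ with probability $1/h(s)$. Started at $Z_1=o$, its lifetime has the law of $X$.

Let $\xi(z)$ be the mean lifetime from $z$, with $\xi=0$ after killing. Put $d_i=\xi(Z_{i+1})-\xi(Z_i)$. Then $\sum_{i\le X}d_i=-\mathbb EX$, and the terms $d_i+1$ are martingale differences with sum $X-\mathbb EX$. So

$$
\operatorname{Var}(X)=\mathbb E\sum_{i\le X}(d_i+1)^2=\mathbb E\sum_{i\le X}d_i^2-\mathbb EX .
$$

Erasing the loops of the path leaves at most $m$ steps, whose increments still sum to $-\mathbb EX$. Thus $\sum_id_i^2\ge(\mathbb EX)^2/m$, which proves (10).

Let $\Lambda(u)=\log\mathbb Ee^{-uX}$ and $\mu=-\Lambda'$, a nonincreasing function. Tilting the law of $X$ by $e^{-uX}$ replaces $\gamma$ by $\gamma e^{-u}$. Hence (10) gives $\Lambda''\ge\mu^2/m-\mu$ on $[0,\infty)$. Now

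$$
\Lambda(2\lambda)-2\Lambda(\lambda)=1-\int_\lambda^{2\lambda}\mu(u)\,du=\int_0^{2\lambda}\min(u,2\lambda-u)\Lambda''(u)\,du .
$$

If $\mu(\lambda)\le1/(2\lambda)$, the middle expression is at least $1/2$. Otherwise $\mu\ge1/(2\lambda)\ge2m$ on $[0,\lambda]$. There $\Lambda''\ge\mu^2/(2m)\ge1/(8m\lambda^2)$, so the last expression is at least $1/(16m)$. Finally, $\operatorname{Var}(e^{-\lambda X})=e^{-2}(e^{\Lambda(2\lambda)-2\Lambda(\lambda)}-1)$. ∎

### C.2. Proof of Theorem 4: the gap is at least $\kappa_1/m$

We will take $\kappa_0\le1/2$, so $H\ge2$. Apply Lemma 2 with the law (5), and put $J^*=C/\mathbb E[c_T]$. Then $J\le J'\le J^*$ and $\sigma_*^2/C\le J/J^*$.

**Step 1: the gain from pooling.** Define

$$
g_t=\sum_{j\ge0}\frac{\gamma^j}{\sqrt{c_t+j}},\qquad \psi_t=\frac{g_t}{g_1}=\frac{\bar q_t}{\gamma^{t-1}},\qquad\varphi_t=-\log\psi_t\ge0 .
$$

For a pair $y$ with $x(y)>0$, let $X_y$ have the law $\mathbb P(X_y=t)=\gamma^{t-1}\mathbb P(y_t=y)/x(y)$. This law is of the form in Lemma 3. Write $J_y=x(y)\sigma^2(y)/\mathbb E\psi_{X_y}$, so that $J=\sum_yJ_y$. Then

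$$
J'=\sum_yJ_y\,\mathbb E[\psi_{X_y}]\,\mathbb E[1/\psi_{X_y}]\ge\sum_yJ_y\big(1+\operatorname{Var}(\varphi_{X_y})\big). \tag{11}
$$

The inequality holds because $\mathbb Ee^{Z}\,\mathbb Ee^{-Z}=\mathbb E\cosh(Z-Z')\ge1+\operatorname{Var}(Z)$, where $Z'$ is an independent copy of $Z$.

**Step 2: pairs visited early contribute too little.** Lemma 2 with the geometric law gives $\sum_yx(y)\sigma^2(y)\le\operatorname{Var}(HR_G)\le H^2/4$. On the other hand, with $G$ and $G'$ independent and geometric,

$$
J^*=\frac{H^2}{4}\,\mathbb E\sqrt{c_G}\;\mathbb E\frac1{\sqrt{c_G}}=\frac{H^2}4\,\mathbb E\cosh\Big(\frac12\log\frac{c_{G'}}{c_G}\Big).
$$

For $H\ge2$, the event $\{G\le H,\ G'\ge3H\}$ has probability bounded away from zero. On this event $c_{G'}/c_G\ge2$, because $D\le H$. Hence $H^2/4\le(1-\omega)^2J^*$ for a universal $\omega\in(0,1)$.

Call $y$ *early* if $\mathbb E\psi_{X_y}>1-\omega$. Then

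$$
\sum_{y\text{ early}}J_y\le\frac{H^2}{4(1-\omega)}\le(1-\omega)J^* . \tag{12}
$$

**Step 3: two estimates on $\psi$.** We claim that

$$
\varphi_{t+1}-\varphi_t\ge\frac1{2(t+2H)},\qquad1-\psi_t\le\sqrt{8t/H}. \tag{13}
$$

For the first, $\varphi_{t+1}-\varphi_t\ge(g_t-g_{t+1})/g_t$. Since $1-\sqrt{1-u}\ge u/2$, this ratio is at least the average of $1/(2(c_t+j+1))$ under weights proportional to $\gamma^j/\sqrt{c_t+j}$. Under these weights the mean of $j$ is at most $H-1$. Jensen's inequality gives the lower bound $1/(2(c_t+H))$, and $c_t\le t+H$.

For the second, $g_t=c_t^{-1/2}+\gamma g_{t+1}$ implies $g_t-g_{t+1}\le t^{-1/2}$, so $g_1-g_t\le2\sqrt t$. Also, $g_1\ge H/\sqrt{H+D}\ge\sqrt{H/2}$ by Jensen's inequality.

**Step 4: every other pair gains.** Let $y$ not be early. Write $X=X_y$, and define $\lambda$ as in Lemma 3. Put $K_0=64/\omega^2$ and $\kappa_0=1/(4K_0)$.

Suppose first that $\lambda H\le K_0$. Then $\lambda\le1/(4m)$. By (13),

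$$
e^{-\lambda t}-e^{-\lambda(t+1)}\le\lambda e^{-\lambda t}\le(1+4K_0)(\varphi_{t+1}-\varphi_t).
$$

So $e^{-\lambda X}$ is a $(1+4K_0)$-Lipschitz function of $\varphi_X$. Lemma 3 gives $\operatorname{Var}(\varphi_X)\ge e^{-2}/(16m(1+4K_0)^2)$.

Suppose instead that $\lambda H>K_0$. The event $\{X\le2/\lambda\}$ has probability at least $e^{-1}-e^{-2}>1/5$. On this event, (13) gives $\psi_X\ge1-\omega/2$, whereas $\mathbb E\psi_X\le1-\omega$. So $\operatorname{Var}(\varphi_X)\ge\operatorname{Var}(\psi_X)\ge\omega^2/20$.

In both cases, $\operatorname{Var}(\varphi_X)\ge\kappa/m$ for a universal $\kappa\in(0,1]$. By (11) and (12),

$$
J^*\ge J+\frac\kappa m\big(J-(1-\omega)J^*\big).
$$

Rearranging gives $J/J^*\le1-\omega\kappa/(2m)$. ∎

### C.3. Proof of Theorem 4: the gap is at most $\kappa_2/m$

By taking $\kappa_2\ge5$, we may assume $m\ge5$. Use the two-lane river with $p=0$, $K=\lfloor(m-1)/2\rfloor$ and

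$$
\ell_k=\frac{Hk}{K-k},\qquad0\le k<K .
$$

It has at most $m$ states. Since $K\le H$, the gaps $b_k=HK/((K-k)(K-k-1))$ satisfy

$$
1\le b_k\le\min\Big\{H+\ell_k,\ \frac{2(H+\ell_k)^2}{HK}\Big\}.
$$

Extend the levels beyond $\ell_{K-1}=H(K-1)$ with unit gaps, which obey the same bounds. Let $Z_t$ be the value of $\ell$ after $t$ steps in the extended river. In the original river, $|f(s_{t+1})|$ is then distributed as $\sqrt{D+1+Z_t\wedge\ell_{K-1}}$.

We have $Z_1=0$. Each increment of $Z$ has conditional mean $1$, and its conditional second moment is the current gap. Hence $\mathbb E(D+1+Z_t)=c_t$ and

$$
\mathbb E(H+Z_{t+1})^2-\mathbb E(H+Z_t)^2\le3(H+t-1).
$$

It follows that

$$
\mathbb E(H+Z_t)^2\le2(H+t)^2,\qquad\operatorname{Var}(Z_t)\le\frac{4t(H+t)^2}{HK}.
$$

For $a\ge0$ and $c>0$,

$$
\sqrt a\ge\sqrt c+\frac{a-c}{2\sqrt c}-\frac{(a-c)^2}{2c^{3/2}} .
$$

Stopping at the last level lowers the square root by at most $\sqrt{H+Z_t}\,\mathbb 1(H+Z_t\ge HK)\le(H+Z_t)^2/(HK)^{3/2}$. Combining these bounds,

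$$
\mathbb E|f(s_{t+1})|\ge\sqrt{c_t}-\frac{2(H+t)^2}{HK\sqrt t}-\frac{2(H+t)^2}{(HK)^{3/2}} .
$$

Summing with the weights $\gamma^{t-1}$ gives $\Gamma\ge\sqrt C-O(H^{3/2}/K)$. By (3), $\Gamma\ge(1-O(1/m))\sqrt C$, and Lemma 1 completes the proof. ∎
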